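# Hardness of Linear Discrepancy for Matrices with Two Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear discrepancy of a matrix is the product error that optimal up/down rounding must accept on the worst fractional input. Li and Nikolov computed it in $O(n\log n)$ time for one row and $n$ columns, and in polynomial time for a fixed number of rows with bounded integer entries. They asked whether the bound on the entries can be removed.

We show that it cannot, unless $\mathrm P=\mathrm{NP}$. With two rows, the threshold problem is $\Pi_2$-complete, and approximation within $n^{1-\varepsilon}$ is $\Pi_2$-hard in every $\ell_p$ norm. The best published hardness factor is $9/8-\varepsilon$, with unboundedly many rows. Rounding a given input to within $n^{1-\varepsilon}$ times the linear discrepancy is also NP-hard. The proof combines null-space reduction with a positional number system whose digits encode a quantified formula.

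For $d$ rows and integer entries of magnitude at most $\Delta$, we give an exact algorithm running in time $n\cdot\mathrm{poly}(d,\log\Delta)+(2d\Delta)^{O(d^2)}$. Under the exponential time hypothesis, time $n^{O(1)}\Delta^{o(1)}$ is impossible for every fixed $d\ge2$.

## 1. Introduction

The worst input for a rounding problem can be easier to find than the best rounding of a given input. Take the row $(1,2,7)$. Its products with binary vectors are $0,1,2,3,7,8,9,10$, while fractional vectors produce all of $[0,10]$. The worst target is $5$, with error $2$. For a general row, finding the subset sum nearest to a prescribed target is NP-hard. The widest gap between subset sums, however, can be found by sorting the entries.

For $A\in\mathbb Q^{d\times n}$ and $1\le p\le\infty$, the worst-target error is the *linear discrepancy* [1]

$$
\operatorname{lindisc}_p(A)=\max_{w\in[0,1]^n}\ \min_{x\in\{0,1\}^n}\|A(x-w)\|_p .
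$$

We omit the subscript when $p=\infty$. Li and Nikolov [2] gave the sorting algorithm for $d=1$. For integer entries of magnitude at most $\Delta$, they also gave an algorithm running in time $O(d(n\Delta)^{d^2+d})$. They called the removal of the bounded-entry assumption, for a fixed number of rows, "a fascinating open question." The known hardness reductions [2, 3, 4] do not address it, because they spend a row on every clause of a formula.

Our starting point is the low-rank rounding method of Sao, Miniskar, Valero-Lara, Teranishi, and Seal [5]. They move a fractional vector through the null space until the number of undecided coordinates is at most the rank. Their rounding penalty is therefore independent of the number of columns. They study one observed target. We use the same step inside a reduction, where the error must be bounded for all targets.

Our matrix has $K$ levels of geometrically increasing size. The first row performs arithmetic in a large base, and the second row charges for certain columns. When a quantified formula is true, the uncharged columns at each level supply every residue. After null-space reduction, any target can then be completed with charges at only two levels. When the formula is false, one target forces a charge at all $K$ levels. Increasing $K$ widens the gap without adding a row.

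**Contributions.**

1. **Two-row hardness.** Deciding whether $\operatorname{lindisc}(A)\le L$ is $\Pi_2$-complete for every fixed $d\ge2$. Approximation within $n^{1-\varepsilon}$ is $\Pi_2$-hard in every $\ell_p$ norm (Theorem 4.3). This settles the question of Li and Nikolov.
2. **Consequences.** Two-row rounding cannot efficiently come within $n^{1-\varepsilon}$ of the linear discrepancy unless $\mathrm P=\mathrm{NP}$ (Corollary 4.4). The largest additive integrality gap of a binary knapsack is $\Pi_2$-hard to approximate within the same factor (Corollary 4.5).
3. **Dependence on the entries.** For fixed $d$, an exact algorithm is linear in $n$ and polynomial in $\Delta$ (Theorem 5.3). Some positive power of $\Delta$ is necessary under the exponential time hypothesis (Theorem 5.4).

**Organization.** Section 2 introduces the two tools. Section 3 builds the two-row matrix, and Section 4 encodes formulas in it. Section 5 treats the size of the entries. Sections 6 and 7 cover related work and remaining questions.

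## 2. Null-space moves and digit systems

The construction has a continuous part and an arithmetic part. The first removes almost all fractional coordinates. The second represents what remains of the target.

### 2.1 Reducing the number of fractional coordinates

A coordinate is *fractional* if it lies in $(0,1)$. The next lemma is the reduction of [5, Lemma 3.1], an argument also familiar from Beck and Fiala [6].

**Lemma 2.1 (Null-space reduction).** *Let $A$ have $d$ rows and let $w\in[0,1]^n$. Some $w^\star\in[0,1]^n$ satisfies $Aw^\star=Aw$, has at most $d$ fractional coordinates, and agrees with $w$ wherever $w$ is integral.*

*Proof.* Any $d+1$ columns are dependent. If more than $d$ coordinates are fractional, $\ker A$ therefore contains a nonzero vector supported on them. Follow it until a further coordinate becomes integral, and repeat. ∎

We also use two elementary facts. First,

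$$
\operatorname{lindisc}_\infty(A)\le\operatorname{lindisc}_p(A)\le\operatorname{lindisc}_1(A). \tag{1}
$$

Second, replacing $(w,x)$ by $(\mathbf 1-w,\mathbf 1-x)$ only negates the error $A(x-w)$.

### 2.2 Complete digit systems and holes

A *digit system* consists of an integer base $B\ge2$ and positive integers $b_1,\dots,b_m$, not necessarily distinct, with

$$
b_1+\dots+b_m\le2(B-1). \tag{2}
$$

Its *digits* are the subset sums of the $b_j$. We denote the set of digits by $D$. A digit may exceed the base, and (2) limits the resulting carries.

The system is *complete* if $D$ meets every residue class modulo $B$. It has a *hole of radius $\rho$ at* $t\in\{0,\dots,B-1\}$ if no digit is congruent modulo $B$ to an integer in $[t-\rho,t+\rho]$.

We also need a way to write ordinary base-$B$ digits. A set $W\subseteq\{1,\dots,B-1\}$ has *order $h$* if every integer in $[0,B-1]$ is a sum of at most $h$ distinct elements of $W$. When $B=2^h$, the powers of two below $B$ form such a set.

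**Running example.** Let $B=4$ and $(b_1,b_2)=(2,3)$. Then $D=\{0,2,3,5\}$. The digit $1$ is absent, but $5$ supplies its residue, so the system is complete. The set $W=\{1,2\}$ has order two.

### 2.3 Notation

| Symbol | Meaning |
|---|---|
| $d,n,\Delta$ | Number of rows, number of columns, and bound on integer entries |
| $w,x$ | Fractional target and binary rounding |
| $B,b_j,D$ | Base, generators, and digits of a digit system |
| $W,h$ | Set used to write ordinary digits, and its order |
| $K$ | Number of levels in the two-row matrix |
| $E$ | Size of the formula in Section 4 |

## 3. A two-row gap construction

A single missing residue has little effect on rounding error. We repeat the digit system at many scales so that the effect accumulates.

### 3.1 The matrix

Fix a digit system, a set $W$ of order $h$, and an integer $K\ge1$. The matrix $A$ has three kinds of columns:

- a *free* column $(B^kb_j,\,0)^\top$ for each $0\le k<K$ and $1\le j\le m$;
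- a pair of *charged* columns $(B^k\omega,\,+1)^\top$ and $(B^k\omega,\,-1)^\top$ for each $0\le k<K$ and $\omega\in W$;
- $2|W|$ copies of the *top* column $(B^K,\,0)^\top$.

We call $k$ the *level* of a free or charged column. The size parameters are

$$
n=Km+2(K+1)|W|,\qquad \Delta\le2B^K. \tag{3}
$$

Every entry of the first row is positive. The three kinds of columns contribute less than $2B^K$, less than $2|W|B^K$, and exactly $2|W|B^K$ to its sum. Hence

$$
\tfrac12(A\mathbf 1)_1<(2|W|+1)B^K. \tag{4}
$$

### 3.2 A complete system gives error independent of the number of levels

Free columns can clear the digits of an integer from the least significant end. We stop two places before the end of the integer, so that the amount subtracted cannot exceed it.

**Lemma 3.1 (Charges at two levels).** *Suppose the digit system is complete. Every integer $R$ with $0\le R<(2|W|+1)B^K$ is a sum of the first entries of distinct free and top columns, plus at most $2h$ terms $B^k\omega$ with distinct indices $(k,\omega)\in\{0,\dots,K-1\}\times W$.*

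*Proof.* Using $\lfloor R/B^K\rfloor\le2|W|$ top columns, we may assume $R<B^K$. Let $k\le K$ be the least nonnegative integer with $R<B^k$, and put $k_0=\max(k-2,0)$.

Choose digits $g_0,\dots,g_{k_0-1}\in D$ in order. Once $R-\sum_{j<i}B^jg_j$ is divisible by $B^i$, completeness supplies a digit $g_i$ congruent to the quotient modulo $B$. The number $F=\sum_{i<k_0}B^ig_i$ is a sum of first entries of distinct free columns. By construction and (2),

$$
F\equiv R\pmod{B^{k_0}},\qquad 0\le F\le2(B^{k_0}-1).
$$

If $k_0=0$, then $F=0$. Otherwise $R\ge B^{k-1}=B^{k_0+1}>F$. In both cases, $R-F$ is a multiple of $B^{k_0}$ in $[0,B^k)$. Its ordinary base-$B$ expansion has at most two nonzero digits, at positions below $K$. Write each with at most $h$ elements of $W$. ∎

In the running example, take $K\ge4$ and $R=157$. The free columns supply $g_0=5$ and $g_1=2$, giving

$$
157=\underbrace{5+2\cdot4}_{\text{free}}+\underbrace{1\cdot16+2\cdot64}_{\text{charged}}.
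$$

A general target may be fractional on charged columns at every level. Rounding them all down could create a second-row error that grows with $K$. Null-space reduction limits this error to two. The opposite signs in each pair then keep every charged size available for Lemma 3.1.

**Lemma 3.2 (Rounding every target).** *Suppose the digit system is complete. For every $w\in[0,1]^n$, some $x\in\{0,1\}^n$ satisfies*

$$
|(A(x-w))_1|<1,\qquad |(A(x-w))_2|\le2h+2.
$$

*In particular, $\operatorname{lindisc}_1(A)\le2h+3$.*

*Proof.* After complementing $w$ if necessary, (4) lets us assume that $H=(Aw)_1$ is less than $(2|W|+1)B^K$. Obtain $w^\star$ from Lemma 2.1, and let $X$ be the set of charged columns on which $w^\star$ equals one. At most two coordinates of $w^\star$ are fractional, and the second row has entries in $\{-1,0,1\}$. The second-row sum over $X$ is therefore within $2$ of $(Aw)_2$.

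Whenever $X$ contains both columns of a charged pair, delete both. This leaves its second-row sum unchanged, and every pair now has a member outside $X$.

Let $Y$ be the first-row sum over $X$. It is an integer, and $Y\le H$ because the first row is positive. Apply Lemma 3.1 to $R=\lfloor H\rfloor-Y$. Add the resulting free and top columns to $X$. For each term $B^k\omega$, add a member of the corresponding pair that is not already in $X$.

The final set has first-row sum $\lfloor H\rfloor$, and the additions change its second-row sum by at most $2h$. Let $x$ be its indicator vector. ∎

### 3.3 A hole forces a charge at every level

Charges of opposite signs could cancel. We prevent this by choosing a target that minimizes the second row. Every change to a charged column then increases that row.

Given $t\in\{0,\dots,B-1\}$, put $T=t(1+B+\dots+B^{K-1})<B^K$. Define $w^{(t)}$ to be $1$ on every column with second entry $-1$, to be $T/B^K$ on one top column, and to be $0$ elsewhere.

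**Lemma 3.3 (A distant target).** *Suppose the digit system has a hole of radius $K+1$ at $t$. Every $x\in\{0,1\}^n$ satisfies*

$$
(A(x-w^{(t)}))_2\ge0,\qquad \|A(x-w^{(t)})\|_\infty\ge K.
$$

*Proof.* Write $A(x-w^{(t)})=(e,N)^\top$. Then $N$ is the number of charged columns on which $x$ differs from $w^{(t)}$, so $N\ge0$. The first coordinate is the integer

$$
e=\sum_{k=0}^{K-1}B^k(g_k+y_k-t)+jB^K. \tag{5}
$$

Here $g_k\in D$ comes from the selected free columns at level $k$, and $j$ counts the selected top columns. The number $y_k$ is a sum of terms $\pm\omega$, one for each changed charged column at level $k$.

Suppose that $|e|<K$ and $N<K$. Define carries by

$$
c_0=-e,\qquad c_{k+1}=\frac{c_k+g_k+y_k-t}{B}\quad(0\le k<K).
$$

Reducing (5) modulo $B^{k+1}$ shows that $c_{k+1}$ is an integer. We have $|g_k-t|\le2(B-1)$ and $|y_k|\le(K-1)(B-1)$. Thus $|c_k|\le K+1$ implies

$$
|c_{k+1}|\le\frac{(K+1)+(K+1)(B-1)}{B}=K+1,
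$$

and this bound holds for every carry.

Since $N<K$, some level $k$ has no changed charged column. At that level $y_k=0$, so $g_k\equiv t-c_k\pmod B$. This places a digit in the hole, a contradiction. ∎

## 4. Complexity of two-row linear discrepancy

It remains to show that complete digit systems are hard to distinguish from systems with a wide hole. We first encode a formula by subset sums modulo four, and then pack the coordinates into one integer.

### 4.1 Covering all residue vectors

Let $\Phi$ be a formula with a block of universal variables followed by a block of existential variables. Its body $\psi$ is a conjunction of nonempty clauses, each a set of at most three literals. Deciding whether $\Phi$ is true is $\Pi_2$-complete [7, 8]. Without universal variables, the problem is 3-SAT.

We may assume that each literal $\ell$ occurs in $\deg(\ell)\le2$ clauses. To arrange this, replace the occurrences of each variable $\xi$ by new existential variables $\xi_1,\dots,\xi_k$, and add the implications $\xi\to\xi_1\to\dots\to\xi_k\to\xi$. This preserves truth and increases the size by a constant factor.

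Introduce one coordinate for each variable $\xi$, one for each of its two literals $\xi^+$ and $\xi^-$, and one for each clause $C$. Let $E$ be the number of coordinates, and write $\mathbf e_i$ for the unit vectors. Form the following list of generators in $\mathbb Z_{\ge0}^E$:

- two *state* generators for each variable,
$$
\alpha_\xi=\mathbf e_\xi+2\mathbf e_{\xi^-},\qquad \beta_\xi=2\mathbf e_\xi+2\mathbf e_{\xi^+}+2\mathbf e_{\xi^-};
$$
- an *occurrence* generator $\mathbf e_\ell+2\mathbf e_C$ whenever $\ell\in C$;
- *slack* generators: one copy of $\mathbf e_\xi$ for universal $\xi$, two copies for existential $\xi$, $3-\deg(\ell)$ copies of each $\mathbf e_\ell$, and one copy of each $\mathbf e_C$.

There are at most $4E$ generators, and every coordinate of their total is at most $7$. Exactly three generators have entry $1$ at a given literal coordinate. At least one of the three is slack.

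**Lemma 4.1 (Covering modulo four).** *If $\Phi$ is true, the subset sums of the generators cover $(\mathbb Z/4\mathbb Z)^E$. If $\Phi$ is false, they miss some vector $\tau$. For formulas without universal variables, one can compute in polynomial time a vector $\tau$ that is missed whenever $\Phi$ is false.*

*Proof.* The selected state generators of $\xi$ contribute a *state* $s\in\{0,1,2,3\}$ to coordinate $\xi$. Modulo four, they contribute $2u_\ell$ to each literal $\ell$ of $\xi$, with the following bits.

| State $s$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $(u_{\xi^+},u_{\xi^-})$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(1,0)$ |

Cyclically consecutive states differ in exactly one bit, and the changing bit alternates around the cycle. Given a target $\tau$, call a state *admissible* if slack can complete it to $\tau_\xi$ modulo four. The admissible states are $\tau_\xi,\tau_\xi-1$ for a universal variable, and $\tau_\xi,\tau_\xi-1,\tau_\xi-2$ for an existential variable.

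Suppose that $\Phi$ is true, and let $\tau$ be arbitrary. For each universal variable, declare true the literal whose bit differs between its two admissible states. Extend this assignment to one satisfying $\psi$. Each existential variable has two consecutive pairs of admissible states. Keep the pair that changes the bit of its true literal.

Every variable now has two admissible states that agree on the bit of its false literal and differ on the bit of its true literal. We postpone the choice between them and match $\tau$ in four steps.

1. For each false literal $\ell$, the bit $u_\ell$ is already determined. Select enough of the three generators with entry $1$ at $\ell$ to match $\tau_\ell$.
2. For each clause $C$, choose one true literal in it. Its occurrence generator and the slack $\mathbf e_C$ can add any of $0,1,2,3$ to coordinate $C$. Use them to match $\tau_C$. Omit the occurrence generators of the other true literals in $C$.
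3. For each true literal $\ell$, the postponed choice of state contributes $0$ or $2$ modulo four, and one slack copy of $\mathbf e_\ell$ contributes $0$ or $1$. Use them to match $\tau_\ell$.
4. Match each variable coordinate with its slack. This is possible because the chosen state is admissible.

No step changes a residue matched earlier, so $\tau$ is covered.

Now suppose that $\Phi$ is false. Fix a universal assignment with no satisfying extension. Put $\tau_\xi=0$ for universal variables assigned true, and $\tau_\xi=1$ for all other variables. For literals and clauses, put

$$
\tau_\ell=3,\qquad \tau_C\equiv2|C|+2\pmod4.
$$

Without universal variables, this definition is explicit and does not depend on the truth of $\Phi$.

Assume that a subset sum matches $\tau$. By the table, the false literal of each universal variable has bit zero. No existential variable has state $2$, so each has a literal with bit zero. Declare one such literal false.

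Every false literal now has bit zero. To reach residue $3$, it must use all three generators with entry $1$ at its coordinate, including all its occurrence generators. Some clause $C$ contains only false literals. Its coordinate is then $2|C|$ or $2|C|+1$, and neither matches $\tau_C$. ∎

### 4.2 Packing the coordinates into a digit system

Packing introduces carries between coordinates. We allow enough room to reach every residue in the true case, while placing the missed vector where no carry can reach it. A final scaling widens one missed residue into a hole.

**Lemma 4.2 (Complete system or wide hole).** *Put $P=16^E$. From $\Phi$ one can construct in polynomial time a digit system with $B=P^2$ and $m\le12E$ such that:*

- *if $\Phi$ is true, the system is complete;*
- *if $\Phi$ is false, the system has a hole of radius $P/2-1$, at a point $t$ computable in polynomial time from the vector $\tau$ of Lemma 4.1.*

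*Proof.* For each coordinate $i$, add four copies of $4\mathbf e_i$ to the list. It now has at most $8E$ generators. Its subset sums lie in $\{0,\dots,23\}^E$ and have the same residues modulo four as before. Number the coordinates from $0$ to $E-1$, and define $\operatorname{val}(v)=\sum_i16^iv_i$.

Suppose that $\Phi$ is true, and let $v\in\{4,\dots,19\}^E$. The original list has a subset sum $v'\in\{0,\dots,7\}^E$ congruent to $v$ modulo four. Every coordinate of $v-v'$ lies in $\{0,4,8,12,16\}$, so $v$ is a subset sum of the enlarged list. These vectors $v$ give $P$ consecutive values of $\operatorname{val}(v)$, and hence every residue modulo $P$.

Suppose that $\Phi$ is false. Represent the missed vector by $\tau\in\{0,1,2,3\}^E$, and put $t_0=\operatorname{val}(\tau+8\cdot\mathbf 1)<P$. A subset sum $v$ cannot equal $\tau+8\cdot\mathbf 1$. At the first coordinate where they differ, the difference is a nonzero integer in $[-11,15]$. It is not divisible by $16$, so $\operatorname{val}(v)\not\equiv t_0\pmod P$.

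Let the $b_j$ be the numbers $P\operatorname{val}(v)$ for the generators $v$, together with $1,2,4,\dots,P/2$. There are at most $12E$ of them. They satisfy (2), since their sum is at most

$$
\tfrac{23}{15}P(P-1)+(P-1)\le2(P^2-1).
$$

The digits are exactly the numbers $P\operatorname{val}(v)+r$, where $v$ is a subset sum and $0\le r<P$. In the true case they cover all residues modulo $P^2$. In the false case they miss $Pt_0,\dots,Pt_0+P-1$, and we take $t=Pt_0+P/2$. ∎

### 4.3 The hardness theorem

Build the matrix of Section 3 from this digit system. If $1\le K\le2^E$, then $K+1\le P/2-1$. For every set $W$ of order $h$, Lemmas 3.2 and 3.3 therefore give

$$
\begin{aligned}
\Phi\text{ true}&\ \Longrightarrow\ \operatorname{lindisc}_1(A)\le2h+3,\\
\Phi\text{ false}&\ \Longrightarrow\ \operatorname{lindisc}_\infty(A)\ge K.
\end{aligned} \tag{6}
$$

For the rest of this section, let $W$ consist of the powers of two below $B=2^{8E}$. Then $h=|W|=8E$. Put $L=2h+3\le19E$. Equation (3) gives $K\le n\le44EK$, so

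$$
\frac KL\ge\frac{n}{836E^2}. \tag{7}
$$

The entries have $O(EK)=O(n)$ bits.

**Theorem 4.3 (Two-row hardness).** *Fix $\varepsilon\in(0,1)$. Given $A\in\mathbb Z^{2\times n}$ and a positive integer $L$, it is $\Pi_2$-hard to distinguish*

$$
\operatorname{lindisc}_1(A)\le L\qquad\text{from}\qquad\operatorname{lindisc}_\infty(A)>n^{1-\varepsilon}L.
$$

*This holds even when the first row is positive and the second has entries in $\{-1,0,1\}$.*

*Consequently, for every fixed $d\ge2$ and $p\in[1,\infty]$, approximating $\operatorname{lindisc}_p$ of a $d$-row matrix within $n^{1-\varepsilon}$ is $\Pi_2$-hard. Deciding whether $\operatorname{lindisc}(A)\le L$ for a $d$-row matrix is $\Pi_2$-complete.*

*Proof.* Take $K=E^{\lceil3/\varepsilon\rceil}$. By first adding unused existential variables, we may assume that $E>836$ and $K\le2^E$. The construction is deterministic and takes polynomial time. Since $n^\varepsilon\ge K^\varepsilon\ge E^3>836E^2$, equation (7) gives $K>n^{1-\varepsilon}L$. The gap statement follows from (6).

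Inequality (1) transfers the gap to every $\ell_p$ norm, and zero rows transfer it to every $d\ge2$. The threshold problem for $\operatorname{lindisc}$ lies in $\Pi_2$ for all rational matrices and thresholds [2, Theorem 2]. ∎

### 4.4 Consequences

For one row, every target can be rounded efficiently with error at most $\operatorname{lindisc}(A)$ [2, Theorem 4]. Such a guarantee does not require the algorithm to know the linear discrepancy. It nevertheless fails at two rows, because our distant target is explicit for 3-SAT instances.

**Corollary 4.4 (Rounding against the worst-target error).** *Fix $\varepsilon\in(0,1)$ and $p\in[1,\infty]$. Suppose a polynomial-time algorithm, given $A\in\mathbb Z^{2\times n}$ and rational $w\in[0,1]^n$, always returns a binary $x$ with $\|A(x-w)\|_p\le n^{1-\varepsilon}\operatorname{lindisc}_p(A)$. Then $\mathrm P=\mathrm{NP}$.*

*Proof.* Apply the reduction to a formula without universal variables. Compute $\tau$ and $t$ as in Lemmas 4.1 and 4.2, and run the algorithm on $w^{(t)}$. If the formula is satisfiable, the output has $\ell_\infty$ error at most $n^{1-\varepsilon}L<K$. Otherwise its error is at least $K$, by Lemma 3.3. ∎

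The two rows can also be read as a constraint and an objective. For positive integer weights $a$ and nonnegative integer profits $\pi$, define the largest additive integrality gap

$$
\operatorname{gap}(a,\pi)=\max_{\kappa\in\mathbb Z_{\ge0}}\Bigl(\ \max_{\substack{w\in[0,1]^n\\a^\top w\le\kappa}}\pi^\top w-\max_{\substack{x\in\{0,1\}^n\\a^\top x\le\kappa}}\pi^\top x\Bigr).
$$

**Corollary 4.5 (Knapsack integrality gap).** *For every fixed $\varepsilon\in(0,1)$, approximating $\operatorname{gap}(a,\pi)$ within $n^{1-\varepsilon}$ is $\Pi_2$-hard.*

*Proof.* Let $a$ be the first row of $A$, and let $\pi\ge0$ be the first row minus the second.

Suppose that $\Phi$ is true. A capacity $\kappa\ge a^\top\mathbf 1$ has gap zero. For a smaller capacity, some fractional optimum $w$ has $a^\top w=\kappa$. The rounding in Lemma 3.2 has the same weight, because the two weights are integers differing by less than one. It loses at most $L$ in profit.

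Suppose that $\Phi$ is false, and take the integer capacity $\kappa=a^\top w^{(t)}$. For every feasible binary $x$,

$$
\pi^\top(w^{(t)}-x)=(\kappa-a^\top x)+(A(x-w^{(t)}))_2.
$$

By Lemma 3.3, both terms are nonnegative and one is at least $K$. ∎

Using exponentially many levels brings the factor closer to $n$. Assume the exponential time hypothesis (ETH). By the sparsification lemma [9], there is then a constant $\sigma>0$ such that no algorithm decides our formulas without universal variables in time $O(2^{\sigma E})$.

**Corollary 4.6 (Nearly linear factors).** *Under ETH, no polynomial-time algorithm approximates two-row linear discrepancy within a factor $o(n/\log^2n)$.*

*Proof.* Fix $\delta\in(0,1)$ and take $K=\lceil2^{\delta E}\rceil$. Then $\log_2n\ge\delta E$, so (7) gives $K/L\ge\delta^2n/(836\log_2^2n)$. For large $E$, the algorithm distinguishes the two cases in (6). Its running time is $(E2^{\delta E})^{O(1)}$, with an exponent independent of $\delta$. A sufficiently small $\delta$ contradicts the choice of $\sigma$. ∎

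**Why the second level matters.** Hereditary discrepancy has efficiently computable upper and lower bounds that agree within polylogarithmic factors [10]. For two-row linear discrepancy, even efficiently *checkable* bounds are unlikely. Short upper-bound certificates that are always tight within $n^{1-\varepsilon}$ would certify every true $\Phi$. Such lower-bound certificates would certify every false $\Phi$. Either would imply $\mathrm{NP}=\mathrm{coNP}$.

## 5. Dependence on the size of the entries

The hard matrices have large entries. We now show that, for fixed $d$, the entry bound $\Delta\ge1$ governs the exact running time. All norms in this section are $\ell_\infty$.

### 5.1 Removing repeated columns

Let $M$ contain the distinct columns of an integer matrix $A$, and let $\mu_i$ be their multiplicities. A target is now a point $y$ of the box $\prod_i[0,\mu_i]$. A rounding is an integer point $z$ of that box, with error $\|M(z-y)\|$.

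Null-space reduction gives a nearby rounding with small error. We compare an optimal rounding with it by the proximity argument of Eisenbrand and Weismantel [11]. That argument uses the Steinitz lemma [12]: vectors in a $d$-dimensional normed space that have norm at most $r$ and sum to zero can be ordered so that all partial sums have norm at most $dr$.

**Lemma 5.1 (A nearby optimal rounding).** *Put $G=(6d\Delta+1)^d$. Every target $y$ has an optimal rounding $z$ with $\|z-y\|\le G$.*

*Proof.* Apply Lemma 2.1 to $y-\lfloor y\rfloor$, and round the remaining fractional coordinates to nearest. This gives a rounding $z^0$ with $z_i^0\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ and error at most $d\Delta/2$.

Among optimal roundings, choose $z$ to minimize $N=\sum_i|z_i-z_i^0|$. We may assume $N>0$. The vector $g=M(z-z^0)$ has norm at most $d\Delta$. It is a sum of $N$ signed columns $v_1,\dots,v_N$, one for each unit step from $z^0$ to $z$. No nonempty subfamily sums to zero, since undoing its steps would give an optimal rounding closer to $z^0$.

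The vectors $v_j-g/N$ have norm at most $2\Delta$ and sum to zero. In a Steinitz order for them, every partial sum of the $v_j$ has norm at most $3d\Delta$. The $N+1$ partial sums, including the empty one, are distinct integer points. Thus $\|z-y\|\le N+1\le G$. ∎

**Lemma 5.2 (Capping multiplicities).** *Replacing each $\mu_i$ by $\min(\mu_i,2G+1)$ preserves the linear discrepancy.*

*Proof.* For $0\le\theta\le\mu$, put $I(\theta,\mu)=(\{0,\dots,\mu\}-\theta)\cap[-G,G]$. By Lemma 5.1, the optimal error at $y$ is the minimum of $\|Mv\|$ over $v\in\prod_iI(y_i,\mu_i)$. The linear discrepancy therefore depends on $\mu_i$ only through the family $\{I(\theta,\mu_i):0\le\theta\le\mu_i\}$.

Let $\mu\ge2G+1$. The range $0\le\theta\le G$ gives the sets $(\mathbb Z_{\ge0}-\theta)\cap[-G,G]$. The range $\mu-G\le\theta\le\mu$ gives their negatives. The range between them has length at least one and gives all sets $(\mathbb Z-\theta)\cap[-G,G]$. This family does not depend on $\mu$. ∎

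### 5.2 Upper and lower bounds

After capping, the size of the instance is independent of $n$. We can list its subset sums and optimize the distance to them one linear piece at a time.

**Theorem 5.3 (Exact algorithm).** *For $A\in\mathbb Z^{d\times n}$ with entries of magnitude at most $\Delta$, the value $\operatorname{lindisc}(A)$ can be computed in time $n\cdot\mathrm{poly}(d,\log\Delta)+(2d\Delta)^{O(d^2)}$.*

*Proof.* Scan the columns, keeping one counter capped at $2G+1$ for each possible column. Lemma 5.2 gives an equivalent matrix $A'$ with

$$
n'\le(2\Delta+1)^d(2G+1)=(2d\Delta)^{O(d)}
$$

columns. Its set $S$ of subset sums lies in the box $[-n'\Delta,n'\Delta]^d$, which has $(2d\Delta)^{O(d^2)}$ integer points. Compute $S$ by adding one column at a time. We must maximize $f(v)=\min_{s\in S}\|v-s\|$ over $v\in A'[0,1]^{n'}$.

Cover the box by simplices as follows. Choose an integer point $k$ in the box, a sign for each coordinate, and an ordering $i_1,\dots,i_d$ of the coordinates. Take all points with

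$$
v_i=k_i\pm\theta_i,\qquad 0\le\theta_{i_1}\le\dots\le\theta_{i_d}\le\tfrac12.
$$

On this simplex, each function $|v_i-s_i|$ is a fixed integer plus or minus $\theta_i$. The difference of two such functions is an integer plus $\pm\theta_i\pm\theta_j$, and it does not change sign. Hence $f$ coincides with one of these functions throughout the simplex, so it is affine there.

Evaluating $f$ at the vertices determines it on the simplex. A linear program in $w\in[0,1]^{n'}$ then maximizes $f(A'w)$ subject to $A'w$ lying in the simplex. Return the largest value among the feasible programs. Both the number of simplices and the work for each are $(2d\Delta)^{O(d^2)}$. ∎

For the lower bound, we change the balance in Section 3. A larger set $W$ has constant order, so a constant number of levels suffices and the entries become shorter.

**Theorem 5.4 (A power of $\Delta$ is necessary).** *Assume ETH. For every $c\ge1$ there is an $\eta>0$ such that no algorithm computes the linear discrepancy of two-row integer matrices in time $O(n^c\Delta^\eta)$.*

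*Proof.* Let $\sigma$ be as in Section 4.4. Choose an integer $h$ with $8c/h<\sigma/3$. Put $K=2h+4$, and choose $\eta>0$ with $8K\eta<\sigma/3$. Given a formula without universal variables, set $Q=2^{\lceil8E/h\rceil}$ and

$$
W=\{jQ^i:1\le j<Q,\ 0\le i<h\}\cap[1,B-1].
$$

Since $Q^h\ge B$, base-$Q$ expansion shows that $W$ has order $h$. For large $E$ we have $K\le2^E$. As $K>2h+3$, the linear discrepancy decides the formula by (6).

With $h$ fixed, (3) gives $n=O(2^{8E/h})$ and $\Delta\le2^{8EK+1}$. Constructing the matrix takes time $n\cdot\mathrm{poly}(E)$, and the supposed algorithm takes time $O(2^{2\sigma E/3})$. This contradicts the choice of $\sigma$. ∎

## 6. Related work

Earlier algorithms for linear discrepancy are exact for few rows, while earlier hardness results need many. The table compares them with the present results.

| Source | Rows | Norm | Result |
|---|---|---|---|
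| Li–Nikolov [2] | $1$ | any | Exact in $O(n\log n)$ time |
| Li–Nikolov [2] | $d$ | $\ell_\infty$ | Exact in $O(d(n\Delta)^{d^2+d})$ time |
| Li–Nikolov [2] | unbounded | $\ell_\infty$ | NP-hard, and approximable within $2^{n+1}$ |
| Manurangsi [3] | unbounded | $\ell_\infty$ | $\Pi_2$-hard within $9/8-\varepsilon$ |
| Bennett–Ly [4] | unbounded | $\ell_p$, $p>35.32$ | NP-hard within a constant |
| Theorem 4.3 | $2$ | every $\ell_p$ | $\Pi_2$-hard within $n^{1-\varepsilon}$ |
| Theorem 5.3 | $d$ | $\ell_\infty$ | Exact in $n\cdot\mathrm{poly}(d,\log\Delta)+(2d\Delta)^{O(d^2)}$ time |

**Fixed targets and worst targets.** Sao et al. [5] prove a rank-dependent additive guarantee for a prescribed target, and show that optimal rounding is NP-hard at rank one. That hardness does not transfer to the worst target. Indeed, $\operatorname{lindisc}(ua^\top)=\|u\|_\infty\operatorname{lindisc}(a^\top)$, so the algorithm of [2] handles every rank-one matrix. Theorem 4.3 places the transition at rank two.

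**Covering radii.** For lattices and linear codes, approximating the covering radius within a factor of two lies in AM, and so is unlikely to be $\Pi_2$-hard [13]. Manurangsi [3] observed that no similar barrier was known for linear discrepancy, and asked for hardness within every constant factor. Theorem 4.3 gives this hardness already at two rows.

**Covering by subset sums.** Eggermont and Woeginger [14] proved that deciding whether subset sums miss an integer in a given interval is $\Sigma_2$-complete. Haviv and Regev [15] used group coloring, another problem that quantifies over all residue vectors, to prove hardness for lattices. Lemma 4.1 is modeled on group coloring, and its treatment of forced and free literals follows the choosability reduction of Erdős, Rubin, and Taylor [16]. Packing vectors into integers is standard, as is radix expansion with a complete residue system [17]. The new step is the construction of Section 3, which converts modular covering into a gap for the worst target of a two-row matrix.

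**Integer programs with few constraints.** The largest additive gap over all right-hand sides was studied by Hoşten and Sturmfels [18]. Testing it is NP-hard even for one constraint with unbounded variables [19]. Corollary 4.5 concerns binary variables and large approximation factors. Bach, Eisenbrand, Rothvoss, and Weismantel [20] use proximity to decide integer $\forall\exists$ statements with $d$ constraints in time $(d\Delta)^{O(d^2)}$. Theorem 5.3 obtains the same dependence for real targets and bounded variables.

## 7. Limitations and open problems

**Scope of the results.** The reduction uses first-row entries with linearly many bits, so it gives no large-factor hardness for incidence matrices of set systems. Membership in $\Pi_2$ and the exact algorithm are stated only for $\ell_\infty$. We give no multiplicative approximation algorithm, and therefore do not prove that the exponent in Theorem 4.3 is optimal.

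Two questions about few rows remain. The first arises because our threshold $L$ grows with the formula.

**Open Problem 7.1 (Constant thresholds).** Is there a constant $L$ for which deciding $\operatorname{lindisc}(A)\le L$ is hard on two-row *integer* matrices?

**Open Problem 7.2 (Dependence on the number of rows).** Can the term $(2d\Delta)^{O(d^2)}$ in Theorem 5.3 be reduced to $(2d\Delta)^{O(d)}$?

## 8. Conclusion

The sorting algorithm for one-row linear discrepancy has no polynomial-time extension to two rows unless $\mathrm P=\mathrm{NP}$. A second row can count the scales at which the first row fails to represent a target. In the true case, null-space reduction keeps the rounding error independent of the number of scales, which makes a nearly linear gap possible. For every fixed $d\ge2$, the problem is thus $\Pi_2$-complete with binary-encoded entries and solvable in linear time with bounded entries.
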